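# A Price-or-Quantity Parametrization for Maximum Flow Problems with a Reverse Convex Constraint and a Fixed Number of Factories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum integral flow from a fixed number $k\ge 2$ of factories to one sink, when linear transportation costs and a concave nondecreasing production cost, given by an oracle, share a budget $b$. For two factories, $n$ nodes, $m$ arcs and capacities at most $U$, Kuno's algorithm makes $O(mU\log mU)$ oracle calls. If the arc costs are integers at most $C$, we solve the problem exactly with $O(N^{k-1}\log mU)$ oracle calls and minimum cost flow computations, where $N=1+\min\{mU,\,nC,\,\sqrt{mUC},\,\sqrt b\}$. For two factories and arbitrary real costs, the algorithm remains exact and makes $O(\sqrt{mU}\log mU)$ calls on average over a budget uniform on an interval $[0,\bar b]$. For integral costs and every budget, a feasible flow at most one unit short of optimal is found with $(mU)^{(k-1)/2}$ calls, up to logarithmic factors. For real costs in the worst case, $O((mU)^{k-1})$ calls suffice. Oracle lower bounds show that none of these exponents can be reduced.

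**Key words:** Global optimization, reverse convex constraint, maximum flow problem, parametric approach, oracle complexity.

## 1. Introduction

Our subject is the amount of work needed to solve a maximum flow problem with one reverse convex constraint.

Take a directed graph with $n$ nodes and $m$ arcs, parallel arcs being allowed. Capacities are integers at most $U$, and unit transportation costs are nonnegative reals at most $C$. Nodes $1,\dots,k$ are factories. They produce $y=(y_1,\dots,y_k)$ at a cost $f(y)$, where $f$ is concave, nondecreasing and accessible only through evaluations. We want to deliver as many units as possible to a sink while production and transportation together cost at most $b$. Let $\bar v\le mU$ be the maximum flow value when the budget is ignored. Throughout, $k\ge2$ is fixed, and hidden constants may depend on it.

Kuno [13] solved the case $k=1$ in polynomial time. For $k=2$, his main result (Theorem 3.7 there) is an algorithm with $O(S(m,n)\,mU\log mU)$ arithmetic operations and $O(mU\log mU)$ evaluations of $f$, where $S(m,n)$ is the time of a shortest path computation. We know of no later improvement. The companion problem of minimizing total cost at a fixed flow value is strongly polynomial on uncapacitated networks with a fixed number of sources and nonlinear arcs [16]. For general totally unimodular constraints, Del Pia [5, Section 2.1.1] reports no exact method better than enumerating the nonlinear variables. Approximation schemes exist for low-rank concave objectives [5, 8, 17] and multi-parametric problems [10]. They allow an error in the cost, whereas our budget must be met exactly.

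The following table gives our numbers of evaluations, without factors polylogarithmic in $\bar v$.

| Task | $k=2$ | $k\ge3$ | Theorem |
|---|---|---|---|
| Exact, real costs | $\bar v$ | $\bar v^{\,k-1}$ | 2.2 |
| Exact, integral costs | $N$ | $N^{k-1}$ | 3.7 |
| Exact, real costs, mean over $b$ uniform on $[0,\bar b]$ | $\sqrt{\bar v}$ | $\bar v^{\,k-2}$ | 3.8 |
| At most one unit short, real costs | $L\sqrt{\bar v}$ | $L\,\bar v^{\,(k-1)/2}$ | 3.9 |

Here $N=1+\min\{\bar v,nC,\lfloor\sqrt{\min\{b,mUC\}}\rfloor\}$. The factor $L$ is $O(\log 2mUC)$ for integral costs and $O(m\log 2mU)$ in general. The remaining work consists of shortest path or minimum cost flow computations, whose number obeys the same bounds.

Theorem 3.12 shows that all the exponents are optimal. In particular, for $k=2$, real costs and an adversarial budget, we gain only the logarithmic factor over [13], and no further gain in evaluations is possible. The polynomial savings are in the other three rows.

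Several ingredients are borrowed. The bisection on the flow value is from [13], and Algorithm A is a saddleback search [9]. For a single parameter, the counts behind $N$ are classical: the bound $nC$ comes from the primal-dual method [2], and the square root from the argument of Hopcroft and Karp [12]. Sampling a convex function in position and slope together goes back to Dudley [7]; see Rote [15] for one variable. Our path exchanges are familiar from discrete convex analysis [14], and Lemma 3.6 adapts the proximity scaling of Hochbaum and Shanthikumar [11]. The main new step is Lemma 3.3. It lets us describe each of $k-1$ parameters separately, either by a small price or by a small quantity.

Section 2 formulates the problem and treats the worst case for real costs. Section 3 develops the parametrization, the algorithms based on it, and the lower bounds.

## 2. The Problem with Two Factories

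We state the problem for general $k$. Write $|y|=\sum_i y_i$ and $y(I)=\sum_{i\in I}y_i$, and let $e_i$ be the $i$th unit vector. Let $c$ and $u$ be the cost and capacity vectors. Let $D(y)$ consist of the vectors $0\le x\le u$ whose net outflow is $y_i$ at factory $i$, $-|y|$ at the sink, and zero elsewhere. Given a concave, coordinatewise nondecreasing $f:\mathbf R^k_+\to\mathbf R$, the problem is

$$
(\mathrm P_k)\quad\left|\begin{array}{ll}\text{maximize}&|y|\\ \text{subject to}&x\in D(y),\quad y\in\mathbf Z^k_+,\\ &f(y)+c\cdot x\le b.\end{array}\right.
$$

After subtracting $f(0)$ from $f$ and $b$, we may assume $f(0)=0$. The problem is then feasible exactly when $b\ge0$. We assume this and $\bar v\ge1$, and denote the optimal value by $v^*$. Put

$$g(y)=\min\{c\cdot x\mid x\in D(y)\},\qquad h(y)=f(y)+g(y),$$

with $g(y)=+\infty$ if $D(y)$ is empty. We use two standard facts [2].

**(F1)** A feasible minimum cost flow problem with integral supplies and bounds has an integral optimal solution.

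**(F2)** If $x,x'$ are integral flows, then $x'-x$ is a sum of unit flows $P$ on simple paths and cycles, each agreeing in sign with $x'-x$. Each path starts at a node whose net outflow is larger under $x'$ and ends at one whose net outflow is smaller. Both $x+P$ and $x'-P$ respect the arc bounds.

**Lemma 2.1.** *If $y'\le y$ in $\mathbf Z^k_+$, then $g(y')\le g(y)$ and $h(y')\le h(y)$.*

*Proof:* Suppose $g(y)<\infty$. Decompose an integral optimal flow for $y$, and delete $y_i-y_i'$ of the paths starting at each factory $i$. Since $c\ge0$, the cost does not increase. Also $f(y')\le f(y)$. □

For $k=2$, we can therefore follow the boundary of the affordable region, maintaining a minimum cost flow for the current $y$.

**Algorithm A.**

*Step 0.* Start at $y=0$. While $h(y+e_1)\le b$, replace $y$ by $y+e_1$.

*Step 1.* While $h(y+e_2)\le b$, replace $y$ by $y+e_2$. Store $y$ and its flow if $|y|$ is the largest so far.

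*Step 2.* If $y_1=0$, output the stored solution. Otherwise replace $y$ by $y-e_1$ and go to Step 1. □

**Theorem 2.2.** *Algorithm A solves $(\mathrm P_2)$ with $O(S(m,n)\,\bar v)$ arithmetic operations and at most $3\bar v+2$ evaluations of $f$. Problem $(\mathrm P_k)$ can be solved with $O(S(m,n)\,\bar v^{\,k-1})$ operations and $O(\bar v^{\,k-1})$ evaluations.*

*Proof:* By Lemma 2.1, the current $y$ is always affordable, every affordable value of $y_1$ is visited, and Step 1 ends with the largest affordable $y_2$ for that $y_1$. Step 0 makes at most $\bar v+1$ tests. Step 1 makes at most $\bar v$ successful and $\bar v+1$ unsuccessful tests in total. Each test or move needs one shortest residual path between a factory and the sink, with lengths kept nonnegative by node potentials [2].

For larger $k$, enumerate $(y_3,\dots,y_k)\in\{0,\dots,\bar v\}^{k-2}$. Build an optimal flow for $(0,0,y_3,\dots,y_k)$ by $O(\bar v)$ augmentations. If it exists and is affordable, start Algorithm A there. □

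This algorithm uses only the monotonicity of $f$. The next section uses concavity to avoid most of these evaluations.

## 3. The Problem with $k$ Factories

For an integer $0\le v\le\bar v$, let

$$Y_v=\{y\in\mathbf Z^k_+\mid |y|=v,\ g(y)<\infty\},\qquad H(v)=\min_{y\in Y_v}h(y).$$

By Lemma 2.1, $H$ is nondecreasing, so bisection finds $v^*$ once we can decide whether $H(v)\le b$. Put $\Lambda=\log_2 2\bar v$. By a *flow computation* we mean a linear minimum cost flow problem with $n+O(1)$ nodes and $m+O(1)$ arcs.

### 3.1. Parametrization of problem $(\mathrm P_k)$

For a price vector $a\in\mathbf R^k$, write $g_a(y)=g(y)+a\cdot y$.

**Lemma 3.1.** *For each $y^0\in\bigcup_vY_v$ there is $a\ge0$ such that*

$$h(z)-h(y^0)\le g_a(z)-g_a(y^0)\qquad\text{for all } z\in\textstyle\bigcup_vY_v. \tag{3.1}$$

*Consequently, for each $v$ there is $a$ such that*

$$h(z)-H(v)\le g_a(z)-\min_{Y_v}g_a\qquad\text{for all }z\in Y_v. \tag{3.2}$$

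*Proof:* Take the least concave function on $[0,\bar v+1]^k$ that majorizes $f$ at the integral points. It is polyhedral, and it equals $f$ at those points because $f$ is concave. Hence it has a supergradient $a$ at $y^0$, even if $f$ is discontinuous on the boundary. Thus $f(z)\le f(y^0)+a\cdot(z-y^0)$ at all integral points of the box. This gives (3.1), and $z=y^0+e_i$ gives $a_i\ge0$. For (3.2), let $y^0$ minimize $h$ on $Y_v$. □

**Lemma 3.2.** *If $c$ is integral, some minimizer of $h$ on $Y_v$ is the unique minimizer of $g_a$ on $Y_v$ for a vector $a\in k^{-1}\mathbf Z^k$.*

*Proof:* For the vector $a$ of (3.2), all minimizers of $g_a$ minimize $h$. A small generic perturbation of $a$ leaves exactly one of them, say $y$. For $i\ne j$, put $d_{ij}=g(y+e_i-e_j)-g(y)$ if $y+e_i-e_j\in Y_v$, and $d_{ij}=+\infty$ otherwise.

Uniqueness gives $a_j-a_i<d_{ij}$. Therefore every directed cycle on $\{1,\dots,k\}$ has positive $d$-length, which by integrality is at least $1$. The lengths $d_{ij}-1/k$ thus admit no negative cycle. Shortest path potentials give $a'\in k^{-1}\mathbf Z^k$ with $a'_j-a'_i<d_{ij}$ for all $i\neq j$.

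Let $z\in Y_v\setminus\{y\}$, and let $x,x'$ be integral optimal flows for $y,z$. Apply (F2) to $x'-x$. Each cycle has nonnegative cost, because $x$ is optimal. There is at least one path, and each path $P$ leads from a factory $i$ to a factory $j$. Since $x+P\in D(y+e_i-e_j)$, we have $c\cdot P\ge d_{ij}>a'_j-a'_i$. Summation gives $g_{a'}(z)>g_{a'}(y)$. □

For a nonempty proper set $I$ of factories, let $\psi_I(t)$ be the least cost of transporting $t$ units to the sink when only the factories in $I$ produce. This function is convex and nondecreasing, and $\psi_I(0)=0$. By Lemma 2.1, $g(y)\ge\psi_I(y(I))$. For $\beta\ge0$, put

$$T_I=T_I(\beta)=\max\{t\in\mathbf Z_+\mid\psi_I(t)\le\beta\}\le\bar v.$$

Bisection finds all the $T_I$ with $O(\Lambda)$ flow computations.

The next lemma says that if the factories in $I$ are much cheaper than the others, they produce either everything or nearly $T_I$.

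**Lemma 3.3.** *Let $y$ minimize $g_a$ on $Y_v$, and let $g(y)\le\beta$. Put $t=y(I)$ and $\gamma=\min_{j\notin I}a_j-\max_{i\in I}a_i$. Then $t\le T_I$. If $t<\min\{v,T_I\}$, then*

$$\gamma\,(T_I-t)\le\beta\qquad\text{and}\qquad\gamma\le nC. \tag{3.3}$$

*Proof:* The first claim follows from $\psi_I(t)\le g(y)$. Suppose $t<\min\{v,T_I\}$. Let $x$ be an integral optimal flow for $y$. Let $x'\in D(y')$ be an integral flow attaining $\psi_I(t+1)$, with $y'$ supported on $I$.

The total net outflow of $x'-x$ on $I$ is $1$. By (F2), some path $P$ starts at a factory $i\in I$ and ends outside $I$. The net outflow of $x'-x$ at the sink is $v-t-1\ge0$, so $P$ ends at a factory $j\notin I$. Moreover $y'_i\ge1$ and $y_j\ge1$.

Since $x+P\in D(y+e_i-e_j)$, the optimality of $y$ gives $c\cdot P\ge a_j-a_i\ge\gamma$. The path is simple, so $\gamma\le nC$. Since $x'-P\in D(y'-e_i+e_j)$, we also have

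$$\psi_I(t)\le g(y'-e_i+e_j)\le\psi_I(t+1)-c\cdot P.$$

Hence $\psi_I(t+1)-\psi_I(t)\ge\gamma$. By convexity, $\beta\ge\psi_I(T_I)-\psi_I(t)\ge\gamma(T_I-t)$. □

### 3.2. Enumeration of candidate points

We use convex *penalties* $\phi:\mathbf Z\to\mathbf R\cup\{+\infty\}$ of three kinds: linear functions, quadratic functions and pins. The *pin at $t$* is zero at $t$ and infinite elsewhere.

For an ordering $\sigma$ of the factories, put $I_j=\{\sigma(1),\dots,\sigma(j)\}$. Given penalties $\phi_1,\dots,\phi_{k-1}$, consider

$$
(\mathrm Q)\quad\left|\begin{array}{ll}\text{minimize}&g(z)+\sum_{j<k}\phi_j(z(I_j))\\ \text{subject to}&z\in Y_v.\end{array}\right.
$$

This is an integral flow problem. Add nodes $s_1,\dots,s_k$ and free arcs $(s_j,\sigma(j))$ and $(s_{j+1},s_j)$ of capacity $v$, and supply $v$ units at $s_k$. The arc $(s_{j+1},s_j)$ carries $z(I_j)$ and is charged $\phi_j$. An optimal flow has transportation cost $g(z)$.

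When $\phi(t)$ is finite, define the *defect*

$$\Delta(\phi;t,\gamma)=\sup_{t'\in\mathbf Z}\{\phi(t)-\phi(t')+\gamma(t-t')\}.$$

It is zero for the pin at $t$, and also for the linear penalty $\phi(t')=-\gamma t'$.

**Lemma 3.4.** *Let $a_{\sigma(1)}\le\dots\le a_{\sigma(k)}$ and $\gamma_j=a_{\sigma(j+1)}-a_{\sigma(j)}$. Let $y\in Y_v$, and suppose each $\phi_j$ is finite at $t_j=y(I_j)$. Then every optimal solution $z$ of $(\mathrm Q)$ satisfies*

$$g_a(z)\le g_a(y)+\sum_{j<k}\Delta(\phi_j;t_j,\gamma_j).$$

*Proof:* Optimality gives $g(z)-g(y)\le\sum_j(\phi_j(t_j)-\phi_j(z(I_j)))$. On $Y_v$ we have $a\cdot z=a_{\sigma(k)}v-\sum_j\gamma_jz(I_j)$, so $a\cdot(z-y)=\sum_j\gamma_j(t_j-z(I_j))$. Add the two relations. □

We now specify two families of penalties. Each assigns a finite set $\Phi_I$ to every $I$.

*The approximate family $\Phi(\beta,q)$.* For $\beta\ge0$ and an integer $q\ge1$, the set $\Phi_I$ contains the pins at $v$ and at $T_I(\beta)$. It also contains

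$$\phi_{w,l}(t)=\frac\beta2\left(\frac{T_I(\beta)-t}{w}-\frac{l}{kq}\right)^2$$

for all powers of two $1\le w\le\bar v$ and all $l=0,\dots,2kq$. Its size is $O(q\Lambda)$.

*The exact family $\Phi^*$.* Put $\beta_0=\min\{b,mUC\}$, rounded down if $c$ is integral. Since $f\ge0$, every integral $y$ with $h(y)\le b$ has $g(y)\le\beta_0$. Define

$$N=\begin{cases}1+\min\{\bar v,\ nC,\ \lfloor\sqrt{\beta_0}\rfloor\}&\text{if $c$ is integral,}\\ 1+\bar v&\text{otherwise,}\end{cases}$$

where $C$ is taken to be an integer in the first case. If $N=1+\bar v$, then $\Phi_I$ consists of the pins at $0,\dots,\bar v$. Otherwise it consists of

- the linear penalties $-\gamma t$ with $\gamma\in k^{-1}\mathbf Z\cap[0,N]$, and
- the pins at $v$ and at $T_I(\beta_0)-\delta$ for $\delta=0,\dots,N$.

In both cases its size is $O(N)$.

**Procedure B$(v,\Phi)$.**

1° For every ordering $\sigma$ and every choice of $\phi_j\in\Phi_{I_j}$, $j<k$, solve $(\mathrm Q)$ if it is feasible. Collect one optimal solution of each problem in a set $Z$.

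2° Evaluate $h$ on $Z$. Return a minimizer together with its flow. □

The set $Z$ is nonempty for both families, since $Y_v\ne\emptyset$.

**Lemma 3.5.** *(i) Let $y$ minimize $g_a$ on $Y_v$, and let $g(y)\le\beta$. For $\Phi(\beta,q)$, some $z\in Z$ satisfies $g_a(z)\le g_a(y)+\beta/q^2$.*

*(ii) Suppose $H(v)\le b$. The point $z$ returned for $\Phi(\beta_0,q)$ satisfies $h(z)\le H(v)+\beta_0/q^2$. The point returned for $\Phi^*$ satisfies $h(z)=H(v)$.*

*Proof:* (i) Take $\sigma$ as in Lemma 3.4. Fix $j$, and write $I=I_j$, $t=t_j$ and $\gamma=\gamma_j$. It suffices to find a member of $\Phi_I$ with defect at most $\beta/(kq^2)$. If $t=v$ or $t=T_I$, use a pin.

Otherwise Lemma 3.3 gives $t<T_I$. Choose the power of two $w$ with $w\le T_I-t<2w$. By (3.3), $\gamma w=\xi\beta$ for some $\xi\in[0,1]$. Put $r=(T_I-t)/w-l/(kq)$, and define $r'$ likewise from $t'$. Then $t-t'=w(r'-r)$, and

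$$\phi_{w,l}(t)-\phi_{w,l}(t')+\gamma(t-t')=\frac\beta2\big((r-\xi)^2-(r'-\xi)^2\big)\le\frac\beta2(r-\xi)^2.$$

Since $(T_I-t)/w-\xi\in[0,2]$, some $l$ gives $|r-\xi|\le1/(2kq)$. This proves (i).

(ii) Take $a$ from (3.2). A minimizer $y$ of $g_a$ has $h(y)=H(v)\le b$, so $g(y)\le\beta_0$. The first claim follows from (i) and (3.2).

If $N=1+\bar v$, then $\Phi^*$ produces all of $Y_v$. Otherwise $c$ is integral, and we take $y$ and $a$ from Lemma 3.2. Again $g(y)\le\beta_0$. Order the factories by $a$, fix $j$, and use the notation of (i).

If $\gamma\le N$, a linear penalty has defect zero. If $t\in\{v,T_I\}$, so does a pin. In the remaining case, (3.3) gives $N<\gamma\le nC$. By the definition of $N$, this forces $N>\sqrt{\beta_0}$. Then $T_I-t\le\beta_0/\gamma<N$, and the pin at $t$ is available.

All defects can therefore be made zero. By Lemma 3.4 the corresponding $z$ minimizes $g_a$, and uniqueness gives $z=y$. □

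**Lemma 3.6.** *Problem $(\mathrm Q)$ can be solved with $O(\Lambda)$ flow computations. One suffices if no penalty is quadratic.*

*Proof:* Pins are arc bounds and linear penalties are arc costs, which proves the second claim. For a power of two $s$, obtain $(\mathrm Q^s)$ by replacing each quadratic penalty with its linear interpolation at the multiples of $s$. For $s\ge\bar v$ this problem is linear, and $(\mathrm Q^1)=(\mathrm Q)$.

Let $x$ be an integral optimal flow of $(\mathrm Q^{2s})$. Let $x'$ be an integral optimal flow of $(\mathrm Q^s)$ closest to $x$ in the $\ell_1$ norm. By (F2), $x'-x$ is a sum of unit cycles. Call a quadratic arc $e$ *near* if $|x'_e-x_e|\le2s$.

Suppose one of the cycles, $P$, contains no near arc. On each of its quadratic arcs, a multiple of $2s$ lies strictly between $x_e$ and $x'_e$. By convexity of the penalties, and linearity elsewhere,

$$0\le\operatorname{cost}^{2s}(x+P)-\operatorname{cost}^{2s}(x)\le\operatorname{cost}^{s}(x')-\operatorname{cost}^{s}(x'-P).$$

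Then $x'-P$ is optimal and closer to $x$, a contradiction.

Every cycle therefore contains a near arc, so there are at most $2ks$ cycles. In solving $(\mathrm Q^s)$ we may thus restrict each quadratic arc to $[x_e-2ks,\,x_e+2ks]$. There its cost has $O(k)$ linear pieces, which we represent by parallel arcs. Each halving of $s$ takes one flow computation. □

### 3.3. Algorithms for solving $(\mathrm P_k)$

The exact algorithm first tries to settle each comparison with a coarse family.

**Algorithm C.**

*Step 0.* Compute $\bar v$ and all $T_I(\beta_0)$. Put $\ell=0$ and $r=\bar v+1$, and store the zero flow.

*Step 1.* If $r=\ell+1$, output the stored flow. Otherwise put $v=\lfloor(\ell+r)/2\rfloor$.

*Step 2.* For $q=1,2,4,\dots$, as long as $q\Lambda<N$, obtain $z$ from B$(v,\Phi(\beta_0,q))$. As soon as $h(z)\le b$ or $h(z)>b+\beta_0/q^2$, go to Step 4.

*Step 3.* Obtain $z$ from B$(v,\Phi^*)$.

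*Step 4.* If $h(z)\le b$, store its flow and put $\ell=v$. Otherwise put $r=v$. Go to Step 1. □

**Theorem 3.7.** *Algorithm C solves $(\mathrm P_k)$ exactly, with $O(N^{k-1}\Lambda)$ evaluations of $f$ and $O(N^{k-1}\Lambda^2)$ flow computations. Without Step 2 it is still exact, and both numbers are $O(N^{k-1}\Lambda)$.*

*Proof:* By Lemma 3.5(ii), Step 4 finds $h(z)\le b$ if and only if $H(v)\le b$. So the bisection is correct, and it has $O(\Lambda)$ iterations. In each iteration, Step 3 solves $O(N^{k-1})$ problems $(\mathrm Q)$. Step 2 solves $\sum_qO((q\Lambda)^{k-1})=O(N^{k-1})$ of them. Each problem causes at most one evaluation. Now apply Lemma 3.6. □

Step 2 pays off when the budget is not close to a value $H(v)$, and this requires no integrality of the costs.

**Theorem 3.8.** *Fix any network with nonnegative real costs, any admissible $f$, and numbers $\bar b>0$ and $0<\rho\le1$. If $b$ is uniform on $[(1-\rho)\bar b,\,\bar b]$, the expected number of evaluations in Algorithm C is*

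$$O\big(\sqrt{\bar v/\rho}\;\Lambda\big)\quad\text{for }k=2,\qquad O\big(\bar v^{\,k-2}\Lambda^3/\rho\big)\quad\text{for }k\ge3.$$

*The expected number of flow computations obeys these bounds multiplied by $\Lambda$.*

*Proof:* Regard Step 3 as the round for the first power of two $q$ with $q\Lambda\ge N$. Every round $q$ then makes $O((q\Lambda)^{k-1})$ evaluations and has $q\Lambda=O(\bar v)$.

Round $q\ge2$ is reached only if the preceding round returned $z$ with $b<h(z)\le b+4\beta_0/q^2$. In that case $H(v)\le b+4\beta_0/q^2$. If moreover $H(v)\le b$, Lemma 3.5(ii) gives $H(v)>b-4\beta_0/q^2$. In either case,

$$|H(v)-b|\le4\bar b/q^2.$$

Number the iterations $p=0,1,\dots$, so that $2^p\le\bar v$. In iteration $p$, the value $v$ belongs to a set of at most $2^p$ integers that does not depend on $b$. So round $q$ of iteration $p$ is reached with probability at most $\min\{1,8\cdot2^p/(\rho q^2)\}$. The expected number of evaluations is of order

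$$\sum_p\sum_q\min\Big\{1,\frac{2^p}{\rho q^2}\Big\}(q\Lambda)^{k-1}.$$

For $k=2$, the inner sum over powers of two is $O(\Lambda\sqrt{2^p/\rho})$. For $k\ge3$, it has $O(\Lambda)$ terms, each $O(2^p\Lambda^2\bar v^{\,k-3}/\rho)$. Summing over $p$ gives the stated bounds, and Lemma 3.6 accounts for the flow computations. □

Next we keep the budget arbitrary and allow a small loss of flow. Let $c_{\min}$ be the least positive arc cost. A positive value of $g$ at an integral point lies in $[c_{\min},mUC]$. It also lies in $[c_e,mUc_e]$, where $e$ is the costliest arc used by an integral optimal flow.

Let $\mathcal B$ consist of $0$ and the smaller of the two sets

$$\{2^ic_{\min}\mid i\in\mathbf Z_+,\ 2^ic_{\min}\le2mUC\},\qquad\{2^ic_e\mid c_e>0,\ i\in\mathbf Z_+,\ 2^i\le2mU\}.$$

If $c=0$, take $\mathcal B=\{0\}$. Put $L=|\mathcal B|$. For each $y\in Y_v$, some $\beta\in\mathcal B$ satisfies $g(y)\le\beta\le2g(y)$.

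**Algorithm D.** Given $0<\varepsilon\le1$, put $q=\lceil\sqrt{2/\varepsilon}\,\rceil$. Run Algorithm C with Steps 2 and 3 replaced by the following step: call B$(v,\Phi(\beta,q))$ for every $\beta\in\mathcal B$, and let $z$ be the returned point with the least $h(z)$. □

**Theorem 3.9.** *Algorithm D returns a feasible solution of $(\mathrm P_k)$ of value at least $\lfloor(1-\varepsilon)v^*\rfloor$. It makes $O(L\,\varepsilon^{-(k-1)/2}\Lambda^k)$ evaluations and $O(L\,\varepsilon^{-(k-1)/2}\Lambda^{k+1})$ flow computations. For $\varepsilon=1/\bar v$, the value is at least $v^*-1$.*

*Proof:* Only feasible flows are stored. We show that Step 4 accepts every tested $v\le(1-\varepsilon)v^*$.

Let $y^*$ be optimal, take $a\ge0$ from (3.1) with $y^0=y^*$, and let $y$ minimize $g_a$ on $Y_v$. Scaling an optimal flow for $y^*$ by $v/v^*$ and using (F1), we obtain

$$g_a(y)\le(1-\varepsilon)g_a(y^*).$$

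Choose $\beta\in\mathcal B$ with $g(y)\le\beta\le2g(y)$. Since $a\ge0$, we have $\beta/q^2\le\varepsilon g_a(y)$. By Lemma 3.5(i), some generated point $z$ satisfies

$$g_a(z)\le(1+\varepsilon)g_a(y)\le g_a(y^*).$$

By (3.1), $h(z)\le h(y^*)\le b$, so $v$ is accepted.

At termination, $\ell+1$ either was rejected or equals $\bar v+1$. Hence $\ell+1>(1-\varepsilon)v^*$, which is the claimed guarantee. There are $O(L\Lambda)$ calls of Procedure B, each solving $O((q\Lambda)^{k-1})$ problems $(\mathrm Q)$. The counts follow from Lemma 3.6. □

**Corollary 3.10.** *Let $k=2$, let $c$ be integral, and let $U$ and $C$ be polynomial in $m$. Apart from the evaluations of $f$, problem $(\mathrm P_2)$ can be solved*

1. *exactly, in time $m^{1+o(1)}\big(1+\min\{mU,nC,\sqrt{mUC},\sqrt b\}\big)$;*
2. *exactly, in expected time $m^{3/2+o(1)}\sqrt U$ if $b$ is uniform on $[0,\bar b]$;*
3. *to within one unit, in time $m^{3/2+o(1)}\sqrt U$ for every $b$.*

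*Proof:* Discard isolated nodes. After denominators are cleared, all flow computations have polynomially bounded integral data. Such a problem can be solved deterministically in time $m^{1+o(1)}$ [3]. Apply Theorems 3.7–3.9. □

For comparison, the operation bound of [13] is at least $m^2U$. With the randomized algorithm of the preprint [18], the factors $m^{o(1)}$ become polylogarithmic in expectation.

### 3.4. Worst-case examples

We use the counting gadget of Disser and Skutella [6], a simplification of Zadeh's networks [19], with its costs doubled. The network $\Gamma_0$ is a single arc $(s_0,t_0)$ of capacity $1$ and cost $0$. To obtain $\Gamma_i$ from $\Gamma_{i-1}$, add nodes $s_i,t_i$ and four arcs of capacity $2^{i-1}$. The arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ cost $0$. The arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ cost $2^i-1$.

**Lemma 3.11** (cf. [6]). *The maximum flow value from $s_i$ to $t_i$ in $\Gamma_i$ is $2^i$. An integral amount $t\le2^i$ has minimum cost $t(t-1)$.*

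*Proof:* The case $i=0$ is clear. Put $r=2^{i-1}$. The capacities allow $z$ of the $t$ units to pass through $\Gamma_{i-1}$ exactly when $0\le z\le\min\{t,2r-t\}$. By induction, the least cost is then $z(z-1)+(2r-1)(t-z)$. This decreases for $z\le r$ and equals $t(t-1)$ at $z=\min\{t,2r-t\}$. □

For $R=2^p$, form a network $G_R$ from $k-1$ copies of $\Gamma_p$. Their sources are factories $1,\dots,k-1$, and their sinks are identified. Join factory $k$ to the sink by a free arc of capacity $2kR$. Then $\bar v=(3k-1)R$.

**Theorem 3.12.** *There is an admissible production cost $f_0$ on $G_R$ with the following property. Consider any algorithm that succeeds with probability at least $2/3$ for every admissible $f$ and every budget. Its expected number of evaluations on $f_0$ is*

1. *$\Omega(R^{k-1})$ for $b=2kR^2-1$, if it must be exact;*
2. *$\Omega(R^{(k-1)/2})$ for $b=2kR^2$, even if it may lose one unit;*
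3. *$\Omega(R^{(k-1)/2}+R^{k-2})$ on average over $b\in[0,4kR^2]$, if it must be exact.*

*For any positive integers $U$ and $C$, an equivalent network with capacities at most $U$ and integral costs at most $C$ has $O(\log R+R/C)$ nodes and $O(\log R+R/U+R/C+R^2/(UC))$ arcs.*

*Proof:* Write $y'=(y_1,\dots,y_{k-1})$ and $K=[0,R]^{k-1}$. For $\theta\in K$, the function

$$\ell_\theta(y)=2R|y|-\sum_{i<k}y_i(y_i-1)+\|y'-\theta\|^2$$

is affine and increasing in $y$. Put $f_0=\min_{\theta\in K}\ell_\theta$. By Lemma 3.11, under $f_0$ we have $h(y)=2R|y|$ on every $Y_v$. So no feasible solution has value above $b/(2R)$.

Fix an integer $r\ge1$. Let $\Theta$ consist of the points of $K$ whose coordinates are positive multiples of $2r$, so that $|\Theta|=\lfloor R/(2r)\rfloor^{k-1}$. For $\theta\in\Theta$, put

$$f_\theta=\min\{f_0,\ \ell_\theta-r^2\}.$$

All these functions are concave and nondecreasing, and they vanish at $0$. Under $f_\theta$, the point $(\theta,v-|\theta|)$ has total cost $2Rv-r^2$ for every integer $v\in[kR,2kR]$.

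Let $\pi$ be the Euclidean projection onto $K$. Then $\|y'-\theta\|^2\ge\|y'-\pi(y')\|^2+\|\pi(y')-\theta\|^2$. Hence $f_\theta$ differs from $f_0$ only on

$$X_\theta=\{y\mid\|\pi(y')-\theta\|<r\},$$

and these sets are pairwise disjoint.

Suppose that, under every $f_\theta$, success requires an output value above $b/(2R)$. Such an output has probability at least $2/3$ under $f_\theta$ and at most $1/3$ under $f_0$. With the same random bits, the two runs coincide unless the run on $f_0$ queries $X_\theta$. That run therefore queries each $X_\theta$ with probability at least $1/3$. It makes at least $|\Theta|/3$ evaluations in expectation.

First take $r=1$. The supposition holds for an exact algorithm whenever $2Rv-1\le b<2Rv$ for an integer $v\in[kR,2kR]$. This proves claim 1. These budgets form a fraction $\Omega(1/R)$ of $[0,4kR^2]$, which gives the term $R^{k-2}$ in claim 3.

Next take $r=\lceil2\sqrt R\rceil$ and $2kR^2\le b<4kR^2-2R$. Under $f_\theta$, the value $\lfloor b/(2R)\rfloor+2$ is affordable. So the supposition holds even if one unit may be lost. This proves claim 2 and the other term of claim 3.

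Finally, replace each arc $e$ by $\max\{1,\lceil c_e/C\rceil\}$ links in series, dividing its cost among them. Make each link a bundle of $\lceil u_e/U\rceil$ parallel arcs, dividing the capacity among them. This preserves $g$. Summing over the levels of $\Gamma_p$ gives the stated sizes. □

Given $m,n,U,C,b$, put $N_0=\min\{mU,nC,\sqrt{mUC},\sqrt b\}$, and suppose $\log N_0\le n\le m$. Choosing $R$ of order $N_0$ gives instances with $O(n)$ nodes, $O(m)$ arcs and budget $O(b)$ that need $\Omega(N_0^{k-1})$ evaluations. In this range, Theorem 3.7 is optimal up to the factor $\Lambda$. Choosing $C=R$ shows that the $O((mU)^{k-1})$ evaluations of Theorem 2.2 are optimal up to a constant whenever $\log U\le m$.

The shortest path factor in Theorem 2.2 also meets an obstacle, even when $f$ is explicit.

**Proposition 3.13.** *Consider a digraph with $m_0$ arcs, no isolated nodes and positive integral lengths. Deciding whether it has a cycle shorter than an integer $\lambda\geq1$ reduces in linear time to $(\mathrm P_2)$ with $O(m_0)$ arcs, $U=1$ and an explicit piecewise linear $f$.*

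*Proof:* Let the nodes be $1,\dots,r$, and use the lengths as costs. All capacities will be $1$. For each node $i$, add nodes $p_i,p_i'$, a free arc $(i,p'_i)$, and a copy $(p_i,j)$ of each arc $(i,j)$. The distance $d_i$ from $p_i$ to $p_i'$ is the length of a shortest cycle through $i$.

Put $A=3r\lambda$. Join a new factory 1 to $p_i$ at cost $iA$ and to $p_i'$ at cost $iA+\lambda$. Join $p_i'$ to a new sink at cost $iA$, and $p_i$ to the sink at cost $iA+\lambda$. Give a new factory 2 a total of $2r$ free arcs to the sink.

Factory 1 can send $t\le2r$ units on two-arc paths at cost

$$\bar g(t)=\sum_{\tau=1}^t\big(2\lceil\tau/2\rceil A+\lambda\big).$$

Since $A>2r\lambda$, an optimal integral flow uses factory arcs and sink arcs of the smallest possible indices $i$. If all four arcs of an index are used, no flow passes between its two new nodes and the original graph. Hence the minimum cost is $\bar g(t)$ for even $t$, and $\bar g(t)-\max\{0,\lambda-d_i\}$ for $t=2i-1$.

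Extend $\bar g$ piecewise linearly, with final slope $A'=2rA+\lambda$. Put $f(y)=A'|y|-\bar g(y_1)$, which is concave and nondecreasing, and $b=2rA'-1$. Then $v^*\ge2r$ if and only if some $d_i<\lambda$. □

Thus a worst-case time $O(m^{2-\delta})$ for $U=1$ and unrestricted costs would give the same bound for shortest cycles in sparse digraphs. We know of no such algorithm; see [1] for the role of this problem as a barrier.

## 4. Conclusion

With a fixed number of factories, it is enough to fix a price gap or a quantity for each of $k-1$ nested sets. For integral costs, this gives an exact algorithm whose dependence on the budget is $b^{(k-1)/2}$. For two factories, up to logarithmic factors, it lowers the number of evaluations from $\bar v$ to $\sqrt{\bar v}$ in two situations: on average over the budget for real costs, and with the loss of one unit for integral costs. The exponents are optimal in the oracle model. We have not determined the exact logarithmic factors or the best dependence on $L$, and our constants grow exponentially with $k$.

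Randomness has been used before to explain the behaviour of parametric flow algorithms. Brunsch et al. [4] show that the successive shortest path method takes polynomial expected time when all arc costs are perturbed. Theorem 3.8 perturbs only the budget, and Theorem 3.12 shows that a pseudo-polynomial number of evaluations is then unavoidable.
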